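# Learning Dynamic Channel Access under Adversarial Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensing several channels before transmitting lets a radio exploit spectral diversity, and the best sensing policy can be learned online when channel statistics are unknown. Guarantees of this kind assume that the sensed quality of a channel determines its rate in a fixed and known way. Interference breaks this assumption. Liu and Liu conjectured that strong regret bounds would survive a combination of stochastic channels and adversarial interference. We prove their conjecture, at the optimal rate, for interference that acts on the transmission.

In our model $N$ channels fade independently with arbitrary unknown distributions. In every stage an adaptive adversary chooses, for each channel, a hidden nondecreasing map from gain to rate. The user may learn as little as one acknowledgment bit about these maps. Our algorithm has regret $O(\sqrt{NT}\log^2T)$, with high probability, against the best adaptive sensing and access policy in hindsight. Against sequences of $K$ such policies the regret is $O(\sqrt{KNT}\log^2T)$. Both bounds are optimal up to the logarithm. The algorithm runs in polynomial time when the benchmark is the class of committing policies, which includes Weitzman's index policies. We also show that the main assumptions cannot be dropped, and derive a throughput guarantee for uncoordinated users.

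## 1 Introduction

A transmitter with several channels can pay to sense some of them and then use one that happens to be good. It must decide the sensing order, when to stop, and whether to gamble on a channel it has not sensed. This problem was studied by Chang and Liu [2] and by Guha, Munagala and Sarkar [3]. Without the gamble it is Weitzman's Pandora's box problem, which an index rule solves [4]. With the gamble it is NP-hard [5], although optimal policies keep a simple form [3, 5, 6].

These policies need the channel statistics. Liu and Liu [1] proposed to learn them online and to measure *strong regret*, the loss against the optimal dynamic policy. Their bound is at best of order $T^{2/3}\log T$. Bounds of order $\sqrt T$ followed for Pandora's box [7, 8], and the optimal rate $\tilde O(\sqrt{NT})$ was reached in [9]. Recent work covers broad classes of stochastic problems [10, 11, 12]. Throughout this line the payoff is a fixed, known function of IID values.

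In a shared band the payoff also depends on other transmitters, which may be adapting or jamming. Liu and Liu [1, Section 7] conjectured that their results extend to stochastic channels with adversarial interference. Existing results do not settle this.

- If the adversary chooses the sensed values themselves, regret is linear [7]. Positive results for changing values weaken the benchmark [13] or assume a realizable contextual model [9, 14].
- Work on regret learning under interference [15, 16] does not include sequential sensing.
- Sleeping bandits combine random availability with adversarial rewards [17, 18], but availability is binary and is seen for free. The more general result of [18] needs the reward of the chosen action to be revealed for every context.
- Bounds for adversarial Markov decision processes [19, 20] grow with the number of states. Here a state is a subset of channels together with real-valued gains.

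We show that adversarial interference costs only logarithmic factors in the minimax rate. The fading laws are arbitrary, the rate functions are arbitrary monotone functions that change in every stage, and the benchmark ranges over all adaptive policies. The regret is nevertheless $\tilde O(\sqrt{NT})$, as in an ordinary $N$-armed bandit [21]. This contains the Pandora's box rate of [9] as the case without interference. To our knowledge it is new even when the rate functions are unknown but constant in time.

There are two obstacles. The first is that the unknown rate functions are infinite dimensional. Quantizing gains to $G$ levels and running a bandit algorithm leads to $\sqrt{NGT}+T/G$, hence $T^{2/3}$. We describe a policy by the law of the channel and gain quantile on which it transmits, as in reduced forms of auctions [22, 23]. For optimal policies this law has a monotone density. We learn it with an entropy whose weight doubles each time the resolution doubles. Monotone densities have polylogarithmic diameter in this geometry, and all resolutions contribute equally to the variance. Weighted entropies on trees appear in [24, 25], and multiscale learning with partial feedback in [26]. The tree, the weights and the diameter bound are specific to this paper.

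The second obstacle is that the user knows neither the quantile of a gain nor the probabilities needed for importance weighting. We use lower confidence bounds on quantiles, in the spirit of [27], and abandon a stage when a bound falls in a narrow guard interval. Every relevant event is then at most slightly more likely than it would be with exact quantiles. This plays the role of the upper occupancy bounds of [19], with no dependence on the number of states. High-probability bounds come from Neu's implicit exploration argument [28].

Section 2 gives the model and Section 3 the offline structure. Section 4 presents the algorithm and Section 5 its analysis. Section 6 contains lower bounds and the multiuser guarantee. Section 7 discusses limitations and Section 8 concludes. The lemmas are proved in the appendices.

## 2 Problem formulation

### 2.1 Channels and interference

We add interference to Model II of [1]. The conjecture in [1] is informal, and the formalization below is ours.

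There are $N$ channels and $T$ stages, with $2\le N\le T$. Sensing channel $i$ has a known cost $c_i\in[0,1]$. Its gain $X_i(t)$ has an unknown law $F_i$, and gains are independent across channels and stages. Stage $t$ has three steps.

1. The adversary chooses hidden nondecreasing *rate functions* $u_{t,1},\dots,u_{t,N}$ with values in $[0,1]$. It may know the laws, the algorithm and the entire past. It does not see the gains or the user's coins of stage $t$.
2. The user senses channels one at a time and sees their gains. Let $\hat C_t$ be the total cost paid.
3. The user transmits on a channel $I_t$, either sensed (*recall*) or unsensed (*guess*). It earns and observes $Y_t\in[0,1]$, whose conditional mean is $u_{t,I_t}(X_{I_t}(t))$.

For example, collisions give $u_{t,i}(x)=r(x)\mathbf 1\{i\text{ is free at }t\}$. An SINR threshold with interference power $P_{t,i}$ gives $u_{t,i}(x)=\mathbf 1\{x\ge\beta(1+P_{t,i})\}$.

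Attach an independent uniform tie-breaker to each gain, and let $U_i(t)$ be the quantile of the pair in lexicographic order. Then $U_i(t)$ is uniform on $(0,1)$ and the gain is a nondecreasing function of it. From now on we regard $u_{t,i}$ as a function of the quantile. The user cannot see quantiles, but it can compare two samples from the same channel. Our algorithm uses the gains only through such comparisons.

### 2.2 Strong regret

A *policy* $\pi$ maps the gains seen so far in a stage to the next decision. It may depend on the laws $F_i$. Its value in stage $t$, on a fresh draw of gains, is
$$J_t(\pi)=E\Big[u_{t,I}(U_I)-\sum_{j\text{ sensed}}c_j\Big].$$
For $1\le K\le T$ define
$$R_K(T)=\sup_{\pi_1,\dots,\pi_T}\sum_{t=1}^TJ_t(\pi_t)-\sum_{t=1}^T(Y_t-\hat C_t).$$
The supremum is taken in hindsight, over sequences that change at most $K-1$ times.

A policy is *committing* [29] if it names at most one channel in advance, never senses that channel, and guesses no other. Let $R_K^{\rm com}(T)$ be the regret against committing policies. For independent nonnegative rewards, the best committing policy earns at least $4/5$ of the optimum ([3]; [6, Theorem 1.4]).

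## 3 Offline solutions revisited

### 3.1 Normal policies

Let $G=2^m$ lie in $[T,2T)$. *Cell* $q\in\{1,\dots,G\}$ is the interval $((q-1)/G,q/G]$. The following policies look only at the cells of the quantiles.

An *index search* has an incumbent with a score, a list of channels $j_1,\dots,j_d$, and thresholds $\sigma_1\ge\dots\ge\sigma_d$. The score of a sensed channel is a nondecreasing function of its cell. The search senses $j_a$ if all scores so far, including the incumbent's, are below $\sigma_a$. Otherwise, or when the list ends, it uses the highest score, with ties going to the earliest.

A policy is *normal* if it has one of two forms.

---
**Type A.** Run an index search. The incumbent is a fixed unsensed channel with a constant score, or is absent (score $-\infty$, with $d\ge1$).

**Type B.** In phase one, sense a fixed list $i_1,i_2,\dots$ until some $U_{i_a}$ exceeds its *trigger* $\tau_a\in\{0,1/G,\dots,1\}$. Then run an index search on unsensed channels with incumbent $i_a$. Its list, thresholds and score functions depend only on $a$. If no channel triggers, guess a fixed channel outside the list.

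---

**Lemma 1.** *Suppose that recalling channel $i$ in cell $q$ pays $v_i(q)$, nondecreasing in $q$, and that guessing it pays an arbitrary real $g_i$. Then some normal policy is optimal, and some Type A policy is optimal among committing policies. Both depend on cells only through the values $v_i(q)$. They can be computed in $2^N\mathrm{poly}(T)$ and $\mathrm{poly}(T)$ operations, respectively.*

This is essentially the structure theorem of [3, 5, 6]. The appendix gives a short proof of the form we need.

### 3.2 Profiles

An *outcome* is either $(i,q)$, meaning recall of channel $i$ in cell $q$, or $(i,*)$, meaning a guess of $i$. The *profile* of a normal policy is $(p^\pi,C^\pi)$, its outcome law and expected sensing cost under uniform quantiles. Profiles do not depend on the $F_i$.

Every sensed channel has the *anchor* $0$. A channel sensed in phase one also has its trigger as an anchor. An *anchored box* is a product set in which each coordinate is either unrestricted, or belongs to a channel sensed throughout the box and lies in an interval $(\alpha,\theta]$ with $\alpha$ an anchor of that channel.

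**Lemma 2.** *For a normal policy, $p^\pi(i,q)$ is nondecreasing in $q$. Each of the following events is a disjoint union of at most $N$ anchored boxes:*

1. *channel $j$ is sensed (here the restricted channels are sensed before $j$);*
2. *the outcome is $(i,*)$;*
3. *the outcome is $(i,q)$, viewed as an event on the other coordinates with $U_i$ held in cell $q$.*

**Lemma 3.** *Let $\Pi$ be the class of normal policies, or the class of Type A policies.*

*(a) Restricting the supremum in $R_K(T)$, respectively $R_K^{\rm com}(T)$, to $\Pi$ lowers it by at most $N$.*

*(b) For any real vector $s$ on outcomes, a maximizer of $\langle s,p^\pi\rangle-C^\pi$ over $\Pi$ can be found within the corresponding time bound of Lemma 1.*

## 4 Design of the online algorithm

Set
$$L=\ln T,\qquad \epsilon=\sqrt{N/T},\qquad \eta=\sqrt{K/(NT)},\qquad a_n=\frac{AL}{\epsilon(n+1)},$$
where $A$ is a large absolute constant. We assume that $T/(KNL^4)$ exceeds a large absolute constant. Otherwise the user always guesses, and its regret of at most $T$ already meets our bound.

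### 4.1 Labels and guards

Write $h(x)=x(1-x)$. Suppose channel $j$ is sensed and has $n$ earlier samples. Let $\hat U$ be the fraction of them below the new sample, with $\hat U=0$ if $n=0$. Draw $\xi$ uniformly from $[0,1]$. The *label* of the sample is
$$Q_j=\Big(\hat U-\tfrac{\epsilon}{4}h(\hat U)-(1+\xi)a_n\Big)^+ .$$
Let $w_j(x)=\epsilon h(x)+4a_n$.

A *guarded run* of a normal policy uses labels in place of quantiles. It *aborts* as soon as a sensed channel has $Q_j\in[\alpha,\alpha+w_j(\alpha)]$ for one of its anchors $\alpha$. After an abort the user transmits on the channel just sensed and ignores the feedback.

### 4.2 A multiscale entropy

Divide the cells of each channel, from lowest to highest, into *bands* of $G/2,G/4,\dots,2,1,1$ cells. Each guess outcome is a band by itself, so there are $N(m+2)$ bands. Let $\rho(o)=1/|b|$ for an outcome $o$ in band $b$.

Bisect each band repeatedly, down to single outcomes. The resulting sets are *nodes*. A node $v$ has depth $d(v)$, with bands at depth $0$, and has parent $v^\uparrow$. For a positive vector $p$ put $p(v)=\sum_{o\in v}p(o)$, with the convention $p(b^\uparrow)=1$ for a band. Define
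$$\Phi(p)=\sum_v2^{d(v)}\,p(v)\ln\frac{p(v)}{p(v^\uparrow)} .$$
This function is convex, and its Bregman divergence is
$$D(p',p)=\sum_v2^{d(v)}p(v)\,\mathrm{kl}(r_v,r_{v^\uparrow}),\qquad r_v=\frac{p'(v)}{p(v)}, \tag{1}$$
where $\mathrm{kl}(x,y)=x\ln(x/y)-x+y$. The terms $-x+y$ cancel in the sum over two siblings.

The algorithm moves in the polytope
$$\mathcal K=\mathrm{conv}\{(p^\pi+2\eta\rho,\ C^\pi):\pi\in\Pi\}.$$
The term $2\eta\rho$ enters only the calculations and is never played.

---
**Online_Int: Algorithm details**

1: *Initialization.* Let $x_1=(p_1,0)\in\mathcal K$ correspond to a policy that guesses at once.

2: *Access.* Write $x_t=(p_t,C_t)$ as a mixture of policies in $\Pi$. Draw one policy and perform a guarded run. Store all sensed gains.

3: *Estimation.* If the run aborts, set $\hat\ell_t=0$. Otherwise let $o_t$ be its outcome, with the cell determined by the label, and set
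$$\hat\ell_t(o)=\frac{(1-Y_t)\mathbf 1\{o=o_t\}}{p_t(o)} .$$

4: *Update.* Let $f_t(p,C)=\langle\hat\ell_t,p\rangle+C+D(p,p_t)/\eta$. Find $x_{t+1}\in\mathcal K$ such that
$$\langle\nabla f_t(x_{t+1}),\,x_{t+1}-x\rangle\le1/T\quad\text{for all }x\in\mathcal K. \tag{2}$$

---

An exact minimizer of $f_t$ satisfies (2). The algorithm has no separate exploration phase. A channel with few samples receives no high labels, so its high cells collect no estimated loss, and policies that sense it become attractive.

## 5 Regret analysis

### 5.1 Main results for Online_Int

**Theorem 4.** *The following hold for all fading laws and all adversaries, with probability at least $1-T^{-2}$.*

*(a) With $\Pi$ the class of normal policies,*
$$R_K(T)=O\big(\sqrt{KNT}\,\log^2T\big).$$
*Each stage takes $2^N\mathrm{poly}(T)$ arithmetic operations.*

*(b) With $\Pi$ the class of Type A policies, $R_K^{\rm com}(T)$ obeys the same bound and each stage takes $\mathrm{poly}(N,T)$ operations. In particular, the user earns at least $4/5$ of the unrestricted benchmark, less this regret term.*

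*The implied constants are absolute.*

In Weitzman's model guessing is forbidden and idling is allowed. Represent idling by a dummy channel of rate zero, and permit only that channel as an unsensed incumbent. The proof is unchanged, and (b) then gives polynomial time against all policies.

The analysis has two parts, which correspond to the two kinds of exploration anticipated in [1]. We write $E_t$ and $P_t$ for conditioning on the past and on the rate functions of stage $t$. "W.h.p." means with probability at least $1-T^{-10}$.

### 5.2 Bounding the regret from unknown fading

For the analysis, give every channel a label in every stage. Given the past, the pairs $(U_j,Q_j)$ are independent across channels.

**Lemma 5.** *W.h.p., in every stage the stored samples are such that, for every $j$ and every value of the new sample,*
$$Q_j\le U_j\le Q_j+w_j(Q_j),$$
*and the conditional law of $Q_j$ has density at most $9$ on $(0,1]$.*

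This property is determined before the stage begins. We stop all processes at the first stage where it fails, and so assume it from now on.

The next lemma is the purpose of the guards. Let $\kappa=(N/\eta)^\epsilon$, so that $\kappa=1+O(\epsilon L)\le2$.

**Lemma 6.** *For every nonnegative function $\varphi=\varphi(U_i)$,*
$$E_t[\varphi\,\mathbf 1\{o_t=o\}]\le\kappa\,\big(p_t(o)-\eta\rho(o)\big)\cdot
\begin{cases}G\,E_t[\varphi\,\mathbf 1\{Q_i\in\text{cell }q\}],&o=(i,q),\\ E_t[\varphi],&o=(i,*).\end{cases}$$
*Hence $P_t(o_t=o)\le18\,p_t(o)$. Also $E_t\hat C_t\le\kappa(C_t+N\eta)$.*

The error factor $\kappa$ is paid once per stage, however many channels are sensed. The price is a small number of aborts.

**Lemma 7.** *W.h.p. the number of aborted stages is $O(\epsilon T+NL^2/\epsilon)$.*

### 5.3 Bounding the regret from interference

Although $\mathcal K$ has about $NT$ coordinates and the weights in $\Phi$ reach order $T$, monotonicity makes its diameter small.

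**Lemma 8.** *For all $(p,C),(p',C')\in\mathcal K$, we have $D(p',p)=O(L^2)$.*

A band has $2^d$ nodes at depth $d$. The weight $2^d$ cancels this number in the variance.

**Lemma 9.** *W.h.p.,*
$$\sum_t\Big(\langle\hat\ell_t,p_t-p_{t+1}\rangle-\frac{D(p_{t+1},p_t)}\eta\Big)=O(\eta NTL^2+L^2).$$

Finally, labels lie below quantiles and profiles are monotone, so the estimates do not overcharge any normal policy by much.

**Lemma 10.** *W.h.p., simultaneously for all intervals $\mathcal I$ of stages and all normal $\pi$,*
$$\sum_{t\in\mathcal I}\Big(\langle\hat\ell_t,p^\pi+2\eta\rho\rangle+C^\pi\Big)\le\sum_{t\in\mathcal I}\big(1-J_t(\pi)\big)+O\Big(|\mathcal I|(\epsilon+\eta N)L+\frac L\eta\Big).$$

### 5.4 Proof of Theorem 4

We use a standard consequence of exponential supermartingale bounds. If $Z_s\in[0,B]$ is adapted with conditional means $\bar Z_s$, and $0<\delta\le1$, then w.h.p.
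$$\sum Z_s\le(1+\delta)\sum\bar Z_s+O(BL/\delta),\qquad \sum\bar Z_s\le2\sum Z_s+O(BL). \tag{3}$$

Let $\Delta=\sqrt{KNT}\,L^2$. Take any sequence $\pi_t\in\Pi$ with at most $K$ constant segments. The events above do not depend on this sequence, so it may be chosen in hindsight. Put $p_t^*=p^{\pi_t}+2\eta\rho$.

Apply (2) at the point $(p_t^*,C^{\pi_t})$. The three-point identity for $D$ gives
$$\langle\hat\ell_t,p_{t+1}-p_t^*\rangle+C_{t+1}-C^{\pi_t}\le\frac{D(p_t^*,p_t)-D(p_t^*,p_{t+1})-D(p_{t+1},p_t)}\eta+\frac1T .$$
Sum over $t$, and use $C_1=0\le C_{T+1}$. The first two divergences telescope on each segment, so by Lemma 8 they contribute $O(KL^2/\eta)=O(\Delta)$. Apply Lemma 9, and apply Lemma 10 on each segment. This yields
$$\sum_t\big(\langle\hat\ell_t,p_t\rangle+C_t\big)\le\sum_t\big(1-J_t(\pi_t)\big)+O(\Delta). \tag{4}$$

A policy that guesses at once has $J_t\ge0$, so (4) implies $\sum_tC_t=O(T)$. By Lemma 6 and (3), with $B=N$ and $\delta=\epsilon$,
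$$\sum_t\hat C_t\le(1+\epsilon)\kappa\sum_t(C_t+N\eta)+O(NL/\epsilon)\le\sum_tC_t+O(\Delta).$$
In a stage with no abort, $\langle\hat\ell_t,p_t\rangle=1-Y_t$. By Lemma 7 there are $O(\Delta)$ other stages. Therefore (4) gives
$$\sum_tJ_t(\pi_t)-\sum_t(Y_t-\hat C_t)=O(\Delta).$$
Lemma 3(a) and a union bound prove both regret bounds. For the factor $4/5$, apply the result quoted in Section 2.2 to the average rate functions of each segment.

It remains to implement (2). For a convex function with Hessian norm at most $H$ on a compact convex set of diameter $R$, the Frank–Wolfe method finds a point where the left side of (2) is at most $\zeta$ in $O(1+HR^2/\zeta)$ linear optimizations [30]. On $\mathcal K$ every coordinate of $p$ is at least $2\eta/G$, so $H$ and $R$ are polynomial in $T$. Since $\partial f_t/\partial C=1$, each linear optimization is an instance of Lemma 3(b). The method returns an explicit mixture of policies, as Step 2 requires. ∎

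## 6 Lower bounds and multiuser performance

### 6.1 The rate and the assumptions

**Proposition 11.** *In each case below, every algorithm has the stated expected regret on some instance.*

*(a) In the model of Section 2 with $T\ge KN$, the regret is $\Omega(\sqrt{KNT})$, even against committing policies.*

*(b) If rate functions need not be monotone, the regret is at least $T/8$, with $N=2$ and $K=1$.*

*(c) If gains may be dependent across channels, the regret is at least $T/4$ for $T\le2^{N-3}$, with $K=1$.*

*(d) The bound in (c) also holds with constant gains, if sensing reveals the current interference and the benchmark may use it.*

*Proof.* (a) With constant gains the problem is an adversarial $N$-armed bandit. There is a distribution over reward sequences that forces regret $\Omega(\sqrt{Nn})$ in $n\ge N$ rounds [21, Theorem 5.1]. Use independent copies on $K$ segments of length $\lfloor T/K\rfloor$.

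(b) Let sensing be free and let channel 2 have rate $1/2$. Let the gain of channel 1 be uniform on $2T$ points, and let its rate be a fixed, uniformly random Boolean function of the gain. The best policy earns $3/4$ per stage on average. With probability at least $1/2$ the gain is new, and the user earns at most $1/2$ in expectation. Otherwise it earns at most $3/4$ in expectation.

(c) The first $N-2$ channels are free to sense, have rate zero, and display a uniformly random bit pattern. The last two cost $1$ to sense. Exactly one of these has gain and rate $1$, the other has $0$, and a fixed random function of the pattern decides which. The best policy earns $1$. The pattern is new with probability at least $1/2$, and then the user earns at most $1/2$ in expectation.

(d) Use the same construction with busy and idle flags in place of gains. ∎

Part (d) shows that no sublinear bound polynomial in $N$ is possible against policies that read the current interference pattern.

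### 6.2 Uncoordinated users

Consider $M$ users whose gains are independent across users, channels and stages. Alone on channel $i$, user $k$ obtains a rate $r_{k,i}\in[0,1]$ that is nondecreasing in its gain. When several users choose one channel, the highest rate is captured and the others get zero, with ties broken by user index. Sensing costs are at most $1/2$.

Let $\mathrm{OPT}_2$ be the best expected net throughput per stage of a central controller that pays twice the sensing costs. The controller knows all laws, senses user–channel pairs adaptively, and then chooses a matching.

**Corollary 12.** *Let every user run the algorithm of Theorem 4(a), with $K=1$ and doubled sensing costs. With probability at least $1-MT^{-2}$, the average total throughput, net of the true sensing costs, is at least*
$$\tfrac12\mathrm{OPT}_2-O\big(M\sqrt{N/T}\,\log^2T\big).$$

*Proof.* We use a smoothness argument in the style of [31]. For each user, the others form an admissible adversary. Let $Z_i(t)$ be the realized throughput on channel $i$. User $k$'s rate function on that channel is at least $r_{k,i}-Z_i(t)$.

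Compare user $k$ with the following randomized policy. It simulates the controller, using private draws for the gains of the other users, and carries out its own part. If unmatched, it transmits anywhere. Let $\mu_{k,i}$ be the probability that the controller matches $k$ to $i$. Since $\sum_k\mu_{k,i}\le1$, the stage values of these policies sum to at least $\mathrm{OPT}_2-\sum_iZ_i(t)$.

Let $Z$ and $C$ be the total throughput and the total true sensing cost over all stages. Adding the $M$ regret bounds gives
$$Z-2C\ge T\cdot\mathrm{OPT}_2-Z-O(M\sqrt{NT}\log^2T).$$
Rearranging proves the claim. ∎

## 7 Discussion

Liu and Liu also asked about environments that drift. Theorem 4 covers drift in the rate functions. Suppose $\sum_t\max_i\|u_{t+1,i}-u_{t,i}\|_\infty\le V$ for a known $V$. Cut time into $K$ nearly equal segments, as in [32]. Holding one policy on each segment loses at most $2V\lceil T/K\rceil$ against the stagewise optimum. Optimizing $K$ gives regret $\tilde O((NV)^{1/3}T^{2/3}+\sqrt{NT})$ against that optimum. The laws of the sensed gains must still be fixed.

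The time bound in Theorem 4(a) is exponential in $N$ only through the offline problem, which is NP-hard [5]. The learner makes polynomially many calls to an offline solver. We have not determined the correct power of $\log T$.

The shape of the policies enters the regret analysis only through Lemma 2 and the abort count. It is open whether the same rate holds for sensing protocols whose optimal policies lack the box structure, such as protocols with arbitrary constraints on the sensing order.

## 8 Conclusion

We studied sequential channel sensing with unknown fading and adversarial interference. A user that only compares gains and observes the result of its own transmission can match the best adaptive policy, with the regret of an ordinary bandit up to logarithms. This confirms the conjecture of Liu and Liu when interference acts on the transmission. When the benchmark can read the current interference, regret stays linear for exponentially many stages.

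## APPENDICES

### Notations

| Notation | Meaning |
|---|---|
| $U_i,\ Q_i$ | quantile and label of channel $i$ |
| $u_{t,i}$ | rate function chosen by the adversary |
| $G=2^m$ | number of cells |
| $(p^\pi,C^\pi)$ | outcome law and expected cost of $\pi$ |
| $(p_t,C_t)$ | the algorithm's point in $\mathcal K$ |
| $Y_t,\ \hat C_t$ | realized reward and sensing cost |
| $w_j$ | guard width |
| $\rho$ | vector spreading unit mass over each band |

### Proof for Lemma 1

Let $S$ be the set of unsensed channels and $x$ the best sensed payoff, with $x=-\infty$ at the start. The optimal value satisfies
$$V(x,S)=\max\Big\{x,\ \max_{j\in S}g_j,\ \max_{j\in S}\big(-c_j+EV(x\vee v_j,S-j)\big)\Big\}.$$
Let $W(x,S)$ be the value when guessing is forbidden. Both functions are nondecreasing in $x$.

By Weitzman's theorem [4], $W(x,S)$ is attained for every $x$ by an index search with incumbent score $x$. Its thresholds are the numbers $\min\{\sigma:E(v_j-\sigma)^+\le c_j\}$, in decreasing order. Trying each channel as the unsensed incumbent, and also trying none, gives the best committing policy.

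We claim that
$$V(x,S)=\max\{W(x,S),V(-\infty,S)\}. \tag{5}$$
Use induction on $|S|$, and suppose $V(x,S)>W(x,S)$. Then stopping is not optimal. If a guess is optimal, it is equally available from $(-\infty,S)$.

If sensing $j$ is optimal, then $V(x\vee v,S-j)>W(x\vee v,S-j)$ for some payoff $v$. By induction, $V(\cdot,S-j)$ is constant on $[-\infty,x]$. So $V(x\vee v',S-j)=V(v',S-j)$ for all $v'$, and sensing $j$ has the same value from $(-\infty,S)$. This proves (5).

If $V=W$ at the initial state, a Type A policy is optimal. Otherwise follow optimal actions from the states $(-\infty,S)$. After sensing $j$, switch to the index search if $W(v_j,S-j)\ge V(-\infty,S-j)$, and discard $j$ otherwise. This is optimal by (5).

The switching cells form an upper set, which defines the trigger. After a discard, $V>W$ again holds at the new state, so phase one ends with a guess. The policy is therefore of Type B. The recursion for $V$ has $2^N\mathrm{poly}(T)$ states. ∎

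### Proof for Lemma 2

Fix the other coordinates, and suppose $i$ is recalled when it lies in cell $q$. Raise its cell. The run is unchanged until $i$ is sensed. If that happens in phase one, $i$ still triggers. The index search stops no later than before, and $i$ still wins. This proves monotonicity.

In an index search, $j_a$ is sensed exactly when all earlier scores are below $\sigma_a$. An entry with a given score $v$ wins exactly when the following hold.

- If it has position $a\ge1$, all earlier scores are below $\min\{v,\sigma_a\}$.
- Every later entry whose threshold exceeds $v$ has score at most $v$.

Each condition restricts sensed channels to lower intervals. Thus for Type A each event is empty or one box.

For Type B, split according to the position $a$ that triggers. Earlier channels lie in $(0,\tau_b]$ for $b<a$. Channel $i_a$, unless it is the coordinate held fixed, lies in an interval $(\tau_a,\theta]$. The other restrictions are lower intervals, as above.

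There are at most $N-1$ trigger positions. At most one further box is needed, for reaching a given channel in phase one or reaching the final guess. ∎

### Proof for Lemma 3

(a) On a segment of stages, the total value of a policy is the length of the segment times its value for the averaged rate functions $\bar u_i$. These are nondecreasing. Let $v_i(q)$ be the mean of $\bar u_i$ on cell $q$, and let $g_i$ be its overall mean.

Replacing each $\bar u_i$ by the step function $v_i$ changes the value of any policy by at most $\sum_iE|\bar u_i-v_i|\le N/G$. It does not change the value of a normal policy. Now apply Lemma 1. The total loss is at most $TN/G\le N$.

(b) We use Myerson's ironing [22]. Let $v_i$ be the Euclidean projection of $s(i,\cdot)$ onto the cone of nondecreasing vectors. Then $\langle s(i,\cdot),y\rangle\le\langle v_i,y\rangle$ for every nondecreasing $y$. Equality holds if $y$ is constant on the level sets of $v_i$.

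Apply Lemma 1 with these $v_i$ and with $g_i=s(i,*)$. By Lemma 2, the new objective bounds the original one from above on $\Pi$. The returned policy depends on cells only through $v_i$, so the two objectives agree on it. ∎

### Proof for Lemma 5

The decision to sense a channel is independent of its current gain. Hence its successive samples have IID uniform quantiles. Let $\hat F_n$ be the empirical distribution of the first $n$ of them. We claim that w.h.p., for all channels, all $n\le T$, all $x\in[0,1]$ and all intervals $I\subseteq[0,1]$,
$$|\hat F_n(x)-x|\le\tfrac\epsilon4h(\hat F_n(x))+a_n,\qquad |I|\le2\hat F_n(I)+a_n. \tag{6}$$
For $n=0$ this is trivial, with $\hat F_0=0$. For $n\ge1$, Bernstein's inequality gives
$$|\hat F_n(x)-x|\le O\big(\sqrt{h(x)L/n}+L/n\big)\le\tfrac\epsilon8h(x)+O\big(L/(\epsilon n)\big),$$
and similarly $\hat F_n(I)\ge|I|/2-O(L/n)$. Take a union bound over a grid of mesh $1/T$ and extend by monotonicity. Finally use $h(x)\le h(\hat F_n(x))+|\hat F_n(x)-x|$. This proves (6) for $A$ large enough.

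The first part of (6) gives $Q\le U$ and $U-Q\le\frac\epsilon2h(\hat U)+3a_n$. Since $h$ is 1-Lipschitz,
$$h(\hat U)\le h(Q)+\tfrac\epsilon4h(\hat U)+2a_n ,$$
so $h(\hat U)\le2h(Q)+4a_n$. As $\epsilon\le1/2$, we obtain $U-Q\le\epsilon h(Q)+4a_n$.

For the density we may assume $n\ge1$, since otherwise $Q=0$. The density of $Q$ at $x>0$ is
$$a_n^{-1}\,P\big(\hat U-\tfrac\epsilon4h(\hat U)\in[x+a_n,x+2a_n]\big).$$
The map $y\mapsto y-\frac\epsilon4h(y)$ has slope at least $1/2$, so this event confines $\hat U$ to an interval of length at most $2a_n$. It therefore confines $U$ to an interval $I$ with $\hat F_n(I)\le2a_n+2/n\le4a_n$. By (6), $|I|\le9a_n$. ∎

### Proof for Lemma 6

Fix the policy drawn in Step 2. Consider a restriction $(\alpha,\theta]$ of length $z$ on a sensed channel. If the label satisfies it and passes the guard, Lemma 5 gives
$$\alpha+w(\alpha)<Q\le U\le Q+w(Q)\le\theta+w(\theta),$$
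because $x+w(x)$ is increasing. The probability of this is at most
$$z+\epsilon\big(h(\theta)-h(\alpha)\big)=z\big(1+\epsilon(1-\theta-\alpha)\big)\le z\,e^{\epsilon(1-z)}\le z^{1-\epsilon}.$$
By independence, the labels fall in an anchored box of volume $y$ and pass its guards with probability at most $y^{1-\epsilon}$.

Now take an event from Lemma 2 of total volume $y$. By concavity, its probability in the guarded run is at most
$$N^\epsilon y^{1-\epsilon}\le N^\epsilon(y+\eta)^{1-\epsilon}\le\kappa(y+\eta). \tag{7}$$

For $o=(i,q)$, the event concerns only the other channels and has volume $Gp^\pi(o)$. Since $G\rho(o)\ge1$,
$$E_t[\varphi\,\mathbf 1\{o_t=o\}\mid\pi]\le\kappa\,G\big(p^\pi(o)+\eta\rho(o)\big)\,E_t[\varphi\,\mathbf 1\{Q_i\in\text{cell }q\}].$$
For $o=(i,*)$, the event is independent of $U_i$ and $\rho(o)=1$, so (7) applies directly.

Average over the mixture. The mean of $p^\pi+\eta\rho$ is $p_t-\eta\rho$, which gives the first claim. The density bound and $\kappa\le2$ give the second. For the cost, apply (7) to the event that $j$ is sensed, multiply by $c_j\le1$, and sum over $j$. ∎

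### Proof for Lemma 7

If $Q\in[\alpha,\alpha+w(\alpha)]$, then $U\in[\alpha,\alpha+3w(\alpha)]$, by Lemma 5 and because $w$ is $\epsilon$-Lipschitz. So a sensing operation with $n$ earlier samples causes an abort with conditional probability at most
$$24a_n+3\epsilon(1-\tau)\mathbf 1\{\text{phase one}\},$$
where $\tau$ is the trigger.

Each value of $n$ occurs at most once per channel. Hence the sum of $a_n$ over all operations is $O(NL^2/\epsilon)$.

An operation in phase one ends that phase whenever $Q>\tau$. This has conditional probability at least
$$1-\tau-w(\tau)\ge(1-\tau)/2-4a_n .$$
Phase one ends at most $T$ times in all. Apply the second inequality of (3) to the sequence of sensing operations. It shows that the sum of $1-\tau$ over phase-one operations is $O(T+NL^2/\epsilon)$.

The conditional abort probabilities therefore sum to $O(\epsilon T+NL^2/\epsilon)$. The first inequality of (3) completes the proof. ∎

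### Proof for Lemma 8

Every $p$ arising in $\mathcal K$ is nondecreasing in $q$ on each channel, since this holds for $p^\pi$ and for $\rho$. Its total mass is $1+2\eta N(m+2)\le2$. Its coordinates lie in $[2\eta/G,2]$, so the logarithm of any ratio of node masses is $O(L)$.

For a band $b$ put $M_b=|b|\max_{o\in b}p'(o)$. If $|b|\ge2$, the next band $b^+$ has half its size, so $M_b\le2p'(b^+)$. If $|b|=1$, then $M_b=p'(b)$. Thus
$$\sum_bM_b\le6. \tag{8}$$

The terms of (1) at depth $0$ sum to $O(L)$. Fix a band $b$ and a depth $d\ge1$. Consider two siblings at this depth, with masses $x\le y$ under $p$ and $x'\le y'$ under $p'$. Before weighting, they contribute
$$\Big[x'\ln\frac{2x'}{x'+y'}+y'\ln\frac{2y'}{x'+y'}\Big]+\Big[x'\ln\frac{x+y}{2x}+y'\ln\frac{x+y}{2y}\Big].$$
By $\ln z\le z-1$, the first bracket is at most $(y'-x')^2/(x'+y')\le y'-x'$. The second is at most $x'\ln(y/x)$.

Along depth $d$ of the band, node masses are nondecreasing, and each $p'$-mass is at most $2^{-d}M_b$. So the differences $y'-x'$ sum to at most $2^{-d}M_b$, and the logarithms $\ln(y/x)$ sum to $O(L)$.

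After multiplication by $2^d$, this band and depth contribute $O(M_bL)$. Sum over bands using (8), and then over the $O(L)$ depths. ∎

### Proof for Lemma 9

An aborted stage contributes at most zero. Otherwise let $v_0\supset v_1\supset\dots\supset v_e=\{o_t\}$ be the nodes containing the outcome. Define
$$r_d=\frac{p_{t+1}(v_d)}{p_t(v_d)},\qquad r_{-1}=1,\qquad s_d=\min\{r_d,1\},\qquad \delta_d=(s_{d-1}-r_d)^+ .$$
Since $s_{d-1}-s_d\le\delta_d$,
$$\langle\hat\ell_t,p_t-p_{t+1}\rangle=(1-Y_t)(1-r_e)\le1-s_e\le\sum_d\delta_d .$$

The function $\mathrm{kl}(r,s)$ increases in $s$ for $s\ge r$, and it is at least $(s-r)^2/2$ when $r\le s\le1$. Hence $\mathrm{kl}(r_d,r_{d-1})\ge\delta_d^2/2$. All terms of (1) are nonnegative, so
$$\langle\hat\ell_t,p_t-p_{t+1}\rangle-\frac{D(p_{t+1},p_t)}\eta\le\sum_d\Big(\delta_d-\frac{2^dp_t(v_d)\delta_d^2}{2\eta}\Big)\le\frac\eta2\sum_{v\ni o_t}\frac{2^{-d(v)}}{p_t(v)} .$$

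Call the right side $Z_t$, and set $Z_t=0$ after an abort. Since $p_t(v)\ge2\eta\,2^{-d(v)}$, we have $Z_t=O(L)$. By Lemma 6,
$$E_tZ_t\le9\eta\sum_v2^{-d(v)}\le9\eta N(m+2)(m+1).$$
Now apply (3) with $\delta=1$. ∎

### Proof for Lemma 10

Define a vector $\lambda_t$ on outcomes by
$$\lambda_t(i,q)=G\,E_t\big[(1-u_{t,i}(U_i))\mathbf 1\{Q_i\in\text{cell }q\}\big],\qquad \lambda_t(i,*)=E_t[1-u_{t,i}(U_i)].$$
A *test vector* $\psi$ equals $\rho$ on an upper segment of one band and is zero elsewhere. There are $N(G+1)$ test vectors.

Fix $\psi$ and put $x=\eta\langle\hat\ell_t,\psi\rangle$. On the event $o_t=o$ we have $x\le\eta\rho(o)/p_t(o)\le1/2$, and so
$$e^x-1\le\frac x{1-x}\le\frac{\eta\,\psi(o)(1-Y_t)}{p_t(o)-\eta\rho(o)} .$$
Lemma 6 with $\varphi=1-u_{t,i}$ gives $E_te^x\le1+\eta\kappa\langle\lambda_t,\psi\rangle$. Thus $\exp\big(\eta\sum_t\langle\hat\ell_t-\kappa\lambda_t,\psi\rangle\big)$ is a supermartingale from any starting stage. By Markov's inequality and a union bound, w.h.p.
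$$\sum_{t\in\mathcal I}\langle\hat\ell_t-\kappa\lambda_t,\psi\rangle\le O(L/\eta) \tag{9}$$
for all intervals $\mathcal I$ and all test vectors.

Let $p^*=p^\pi+2\eta\rho$. It is nondecreasing on each band $b$. There it is a nonnegative combination of test vectors with total weight $|b|\max_{o\in b}p^*(o)$. By (8) these weights sum to at most $6$. So (9) holds with $p^*$ in place of $\psi$, simultaneously for all normal $\pi$.

It remains to bound $\langle\lambda_t,p^*\rangle$. Let $y_i(x)=Gp^*(i,q)$ for $x$ in cell $q$, and let $y_i(0)=0$. This function is nondecreasing and $Q_i\le U_i$. Therefore
$$\begin{aligned}\langle\lambda_t,p^*\rangle&=\sum_iE_t\big[(1-u_{t,i}(U_i))\big(y_i(Q_i)+p^*(i,*)\big)\big]\\&\le\sum_iE_t\big[(1-u_{t,i}(U_i))\big(y_i(U_i)+p^*(i,*)\big)\big]\\&\le1-J_t(\pi)-C^\pi+2\eta N(m+2).\end{aligned}$$
In the last step, the part due to $p^\pi$ is exactly one minus the expected rate of $\pi$. The part due to $2\eta\rho$ is at most its total mass.

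The last expression is at most $2$, so multiplying it by $\kappa$ adds $O(\epsilon L)$ per stage. Combining this with (9) proves the lemma. ∎
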